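\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\p}{\mathrm{Pr}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1}.}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf The exact worst-case error exponent of stability screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability screening runs a base procedure on subsamples that contain a fraction
close to $\alpha$ of an i.i.d.\ sample, and keeps the covariates whose selection
frequency is at least $\pi$. For all $\alpha,\pi\in(0,1)$, we determine how much
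error reduction this guarantees in large samples. Suppose that the base procedure
selects a covariate with probability at most $\theta$ and that all subsamples are
used. The largest probability of keeping the covariate, over all base procedures
and distributions, is $\theta^{\nu+o(1)}$ as $\theta\to0$. Here $\nu$ is the least
total weight with which a weighted sum of Bernoulli$(\alpha)$ variables can reach
one with probability $\pi$. We locate $\nu$ within one unit everywhere and
evaluate it exactly in several regions. For fixed $\pi$ and small $\alpha$, it
equals $\lceil\log(1-\pi)/\log(1-\alpha)\rceil$ if $\pi<1-1/e$, and $1/\alpha$ if
$\pi>1-1/e$. We also find the exact exponent when the number of random subsamples
is proportional to $\log(1/\theta)$, and apply the results to screening via
directional regression with censored response.

\noindent{\it Key Words:} False selections; Stability selection; Subsampling;
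Ultrahigh dimensional covariates; U-statistics.
\end{abstract}

\section{Introduction}

When the number $p$ of covariates far exceeds the sample size $n$, a screening
procedure (Fan and Lv, 2008) is designed to retain every relevant covariate, and
it usually retains many irrelevant ones too. A common remedy is the stability
selection of Meinshausen and B\"uhlmann (2010). The procedure is rerun on
subsamples of size $m\approx\alpha n$, and a covariate is kept if it is selected
in a proportion $\pi$ or more of the runs. Following He and Lin (2011), Xu, Yu and
Shao (2018) added this step to their directional regression screening for censored
responses, in order to remove false selections without losing relevant covariates.
They used $(\alpha,\pi)=(0.8,0.3)$ and $(0.5,0.4)$ with $100$ random subsamples,
and assessed the step numerically. Their choices lie outside the range of the
classical error bound. This raises the question of what an arbitrary pair
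$(\alpha,\pi)$ guarantees.

Suppose that one run selects a given covariate with probability at most $\theta$.
For an irrelevant covariate, $\theta$ is typically about the size of the screened
set divided by $p$, which is very small. The main feature of an error bound is
therefore its power of $\theta$. For $\alpha=1/2$ and $\pi>1/2$, Meinshausen and
B\"uhlmann (2010) and Shah and Samworth (2013) obtained the bound
$\theta^2/(2\pi-1)$. The latter paper has further bounds under shape assumptions
on the law of the selection frequency. For $\alpha=1/K$ with $K$ an integer,
Beinrucker, Dogan and Blanchard (2016) obtained the exponent $\lceil\pi K\rceil$.
For general $\alpha$, the inequality of Hoeffding (1963) for U-statistics gives
the exponent $\pi\lfloor1/\alpha\rfloor$, and that of Gavinsky et al.\ (2015)
gives $\pi/\alpha$. Bounds of Hoeffding's type also underlie Qian et al.\ (2024)
and the recent preprint arXiv:2612.31638, which allows finitely many subsamples
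and shows sharpness in exponential order. To our knowledge, the best power of
$\theta$ has not been determined for general $(\alpha,\pi)$.

In this paper we determine it. The best exponent over all base procedures, however
nonlinear or iterative, is the value $\nu(\alpha,\pi)$ of an extremal problem for
weighted sums of Bernoulli variables. It can be much larger than the known
exponents. For example, it is $10$ rather than $7$ at $(\alpha,\pi)=(0.1,0.7)$.
For small $\alpha$ it changes form at $\pi=1-1/e$, and beyond this point a higher
threshold no longer improves it. On the other hand, it equals one whenever
$\pi\le\alpha$. This covers both choices of Xu, Yu and Shao (2018), and we show
that thresholding their index attains this worst case on rare binary covariates.
We also determine the cost of using finitely many random subsamples.

The results have two limitations. We obtain $\nu$ in closed form only on part of
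the unit square, and elsewhere we locate it within one unit. Also, the constants
in our general upper bound are large, so the bound is meant for small $\theta$.

\section{The Error Exponent}

Let $O_1,\ldots,O_n$ be independent and identically distributed. In survival
analysis, $O_i$ consists of the covariates $x_1,\ldots,x_p$, the observed time
$T^o$ and the censoring indicator $\delta$, but no such structure is needed here.
A base procedure receives $m$ observations in random order and returns a subset of
$\{1,\ldots,p\}$. It may be randomized. Let $f_k(O_S)\in[0,1]$ be the conditional
probability that it selects $k$ from the subsample $O_S=\{O_i:i\in S\}$. Define
\begin{equation}\label{eq:def}
\theta_k=E f_k(O_1,\ldots,O_m),\qquad
\Pi_k=\binom nm^{-1}\sum_{|S|=m}f_k(O_S),\qquad
\widehat\cala=\{k:\Pi_k\ge\pi\}.
\end{equation}
Thus $\widehat\cala$ is the stability screened set based on all subsamples.
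Finitely many subsamples are treated in Section 4.2.

Fix $\alpha,\pi\in(0,1)$. We call an exponent $u>0$ {\it valid} at $(\alpha,\pi)$
if there are constants $C,\ep>0$ such that
\begin{equation}\label{eq:valid}
\p(\Pi_k\ge\pi)\le C\theta^u
\end{equation}
for all $m\ge1/\ep$ and $n$ with $m/n\le\alpha+\ep$, all $\theta\in(0,1)$, and all
distributions and base procedures with $\theta_k\le\theta$.

Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli$(\alpha)$ variables under
$\p_\alpha$. A weight vector $w$ is a finite sequence of nonnegative numbers. We
write $|w|=\sum_iw_i$, $w(S)=\sum_{i\in S}w_i$ and $w\cdot\xi=\sum_iw_i\xi_i$.
Define
\begin{equation}\label{eq:nu}
h_\alpha(t)=\sup_{|w|\le t}\p_\alpha(w\cdot\xi\ge1),\qquad
\nu(\alpha,\pi)=\inf\{t:h_\alpha(t)\ge\pi\}.
\end{equation}
The function $\nu$ is nonincreasing in $\alpha$ and nondecreasing in $\pi$. With
\[
\lambda=-\log(1-\alpha),\qquad
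J=\left\lceil\frac{\log(1-\pi)}{\log(1-\alpha)}\right\rceil,
\]
we have
\begin{equation}\label{eq:easy}
\max(1,\pi/\alpha)\le\nu(\alpha,\pi)\le\min(J,1/\alpha).
\end{equation}
Indeed, $h_\alpha(t)=0$ for $t<1$, and $h_\alpha(t)\le\alpha t$ by Markov's
inequality. For the upper bounds, take $J$ unit weights, or a large number of
equal weights with total just above $1/\alpha$.

To interpret (\ref{eq:nu}), think of $w_i$ as describing an unusual observation
that appears in the data with probability $\theta^{w_i}$. A base procedure can
afford to err on every subsample whose unusual observations have total weight at
least one. All of them appear together with probability about $\theta^{|w|}$. The
next theorem shows that no base procedure behaves essentially worse than this.

\begin{theorem}\label{th:upper}
Let $0<\pi'<\pi<1$ and $\eta>0$. There are $C$ and $m_0$, depending only on $\pi$,
$\pi'$ and $\eta$, with the following property. If $m\ge m_0$ and
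$\alpha'=(1+\eta)m/n<1$, then every distribution and base procedure with
$\theta_k\le\theta$ satisfy
\[
\p(\Pi_k\ge\pi)\le(C\theta)^{\nu(\alpha',\pi')}.
\]
\end{theorem}

Theorem \ref{th:upper} is a tail bound for an arbitrary U-statistic of order $m$
with kernel in $[0,1]$. Its constant does not depend on $n$, $m$ or their ratio.
Our main result is that its exponent is the best possible.

\begin{theorem}\label{th:main}
Let $\alpha,\pi\in(0,1)$.\\
(i) Every $u\in(0,\nu(\alpha,\pi))$ is valid at $(\alpha,\pi)$, and no
$u>\nu(\alpha,\pi)$ is valid.\\
(ii) More precisely, let $u>\nu(\alpha,\pi)$ and $m/n\to\alpha'\in(\alpha,1)$.
There is $c>0$ such that, for all large $n$ and all $\theta\in(0,1)$, some
distribution and base procedure satisfy
\[
\theta_k\le\theta\qquad\text{and}\qquad\p(\Pi_k>\pi)\ge c\,\theta^u .
\]
One may take $\alpha'=\alpha$ if $\nu(\alpha,\cdot)$ is continuous at $\pi$, which
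holds for all but countably many $\pi$.
\end{theorem}

Missed covariates are covered by replacing $f_k$ with $1-f_k$. If one run misses a
covariate with probability at most $\theta$, the worst-case exponent for its being
missed by $\widehat\cala$ is $\nu(\alpha,1-\pi)$.

\section{Explicit Form of the Exponent}

The extremal problem in (\ref{eq:nu}) also arises in distributed storage (Leong,
Dimakis and Ho, 2012), and it is related to fractional matchings in hypergraphs
(Alon et al., 2012). Cs\'oka (2015) conjectured that equal weights are always
optimal; see also Fokkink, Meester and Pelekis (2023). We neither prove nor assume
this conjecture. We consider the following conditions:
\begin{itemize}
\item[(A1)] $\pi\le\alpha$, or else $J=2$ and $\alpha<1/2$;
\item[(A2)] $2J\alpha<1$;
\item[(A3)] $\pi<1-1/e$ and $6\alpha<\{1+\log(1-\pi)\}^3$.
\end{itemize}

\begin{theorem}\label{th:explicit}
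Let $\alpha,\pi\in(0,1)$ and $\nu=\nu(\alpha,\pi)$.\\
(i) $\nu>1$ if and only if $\pi>\alpha$.\\
(ii) $\nu_0\le\nu<\nu_0+1$, where $\nu_0=\min\{1,-\log(1-\pi)\}/\lambda$.\\
(iii) $\nu=1/\alpha$ if $\pi>1-(1-\alpha)/e$. The same holds if $\pi>\alpha$ and
$\alpha=1-1/K$ for an integer $K\ge2$.\\
(iv) Under any one of (A1)--(A3), $\nu=J$ and $J$ itself is valid. When
$\pi\le0.3$, one of these conditions holds for every $\alpha$.
\end{theorem}

By part (i), the exponents for false selections and for missed covariates both
exceed one exactly when $\alpha<\pi<1-\alpha$. With half of the data or more in
each subsample, no threshold achieves this. By part (ii), raising the threshold
beyond $1-1/e\approx0.632$ gains less than one further power of $\theta$. Parts
(i) and (iii) settle all thresholds for $\alpha=1/2,2/3,3/4,4/5,\ldots$. Parts
(iii) and (iv) show that, for fixed $\pi$ and all sufficiently small $\alpha$,
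\[
\nu(\alpha,\pi)=
\begin{cases}
\lceil\log(1-\pi)/\log(1-\alpha)\rceil,&\pi<1-1/e,\\
1/\alpha,&\pi>1-1/e.
\end{cases}
\]

The proof of Theorem \ref{th:explicit} relies on two existing ideas. One is the
decomposition that Frankl (2013) used for the Erd\H{o}s matching problem. The
other is Lemma \ref{le:chain}, which is the two-point case of a conjecture of
Gaffke (2005). We attribute that lemma and its chain argument, from memory, to
Vlassis and Thomas (2026). Combining it with log-concavity to reach the constant
$1/e$ conjectured by Feige (2006) is likewise not our idea. We include full proofs
so that nothing depends on these attributions.

In part (iv) the worst case has exact order $\theta^J$, by Lemma \ref{le:marks}
with $J$ unit weights. In part (iii) a logarithmic factor can be necessary. To see
this, let $m=\alpha n$, mark each observation with probability $q$, where
$(1-q)^m=\theta$, and select $k$ when the subsample contains no mark. The data
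contain exactly one mark with probability at least
$\alpha^{-1}\theta^{1/\alpha}\log(1/\theta)$, and then $\Pi_k=1-\alpha$. This
applies whenever $\pi\le1-\alpha$. For $\alpha=1-1/K$ there is no such factor, and
the argument of Meinshausen and B\"uhlmann (2010) extends with a small constant.

\begin{proposition}\label{pr:fold}
If $K\ge2$ divides $n$, $m=(1-1/K)n$ and $\pi>1-1/K$, then
\[
\p(\Pi_k\ge\pi)\le\frac{\theta_k^{K/(K-1)}}{1-K(1-\pi)}.
\]
\end{proposition}

\section{Screening with Resampling}

\subsection{Removing all false selections}

Let $\cala$ be the set of relevant covariates, with $|\cala|\le p/2$, and let
$m/n\to\alpha$. Consider the following conditions on the base procedure:
\begin{itemize}
\item[(C1)] one run on $m$ observations selects all of $\cala$ with probability
tending to one;
\item[(C2)] $\theta_k\le\bar\theta_n$ for all $k\notin\cala$, where
$\bar\theta_n\in(0,1)$.
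\end{itemize}
Condition (C1) is the sure screening property. Condition (C2) holds with
$\bar\theta_n=2d_n/p$ if at most $d_n<p/2$ covariates are selected and all
irrelevant covariates have the same selection probability.

\begin{theorem}\label{th:select}
(i) If $p\bar\theta_n^u\to0$ for some $u\in(0,\nu(\alpha,\pi))$, then (C1) and
(C2) imply $\p(\widehat\cala=\cala)\to1$.\\
(ii) Suppose that $\nu(\alpha,\cdot)$ is continuous at $\pi$ and
$p\bar\theta_n^u\to\infty$ for some $u>\nu(\alpha,\pi)$, or that $\pi<\alpha$ and
$p\bar\theta_n\to\infty$. Then $\p(\widehat\cala=\cala)\to0$ for some
distributions and base procedures satisfying (C1) and (C2).
\end{theorem}

In the ultrahigh dimensional case, where $\bar\theta_n=2d_n/p$, $d_n\to\infty$ and
$\log d_n=o(\log p)$, exact selection is thus guaranteed for $\pi>\alpha$ and not
for $\pi<\alpha$.

The unfavorable base procedures need not be artificial. Xu, Yu and Shao (2018)
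divide the range of $(T^o,\delta)$ into fixed slices and use the following
marginal version of the directional regression of Li and Wang (2007):
\[
\widehat g_k=2\sum_s\widehat p_s(\widehat V_{sk}/\widehat p_s-1)^2
+4\Big(\sum_s\widehat U_{sk}^2/\widehat p_s\Big)^2 .
\]
Here $\widehat p_s$, $\widehat U_{sk}$ and $\widehat V_{sk}$ are the sample means
of $I_s$, $\widehat z_kI_s$ and $\widehat z_k^2I_s$, where $I_s$ indicates slice
$s$ and $\widehat z_k$ is the standardized $x_k$. We omit empty slices and set
$\widehat g_k=0$ when $x_k$ is constant in the sample.

\begin{proposition}\label{pr:mdr}
Let the base procedure select $k$ when $\widehat g_k\ge\gamma$, where
$0<\gamma\le1/2$. Suppose that some slice has a fixed probability in $(0,1/2]$,
that $m/n\to\alpha$, and that $1-(1-\alpha)^J>\pi$. Let $x_k$ be
Bernoulli$(\theta/n)$ and independent of $(T^o,\delta)$. Then $\theta_k\le\theta$,
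and $\p(\Pi_k\ge\pi)\ge c\,\theta^J$ for some $c>0$, all large $n$ and all
$\theta\in(0,1)$.
\end{proposition}

At $(\alpha,\pi)=(0.8,0.3)$ and $(0.5,0.4)$ we have $J=1$, so resampling reduces
the false selection probability of such a covariate by at most a constant factor.
The proposition concerns the marginal procedure rather than its iterative version.
Rare binary covariates violate the uniform exponential moment condition of Xu, Yu
and Shao (2018), so it does not conflict with their sure screening theorem.

\subsection{Finitely many subsamples}

In practice $\Pi_k$ is replaced by the selection frequency $\Pi_k^{(B)}$ over $B$
independent, uniformly drawn subsamples. Given the data, $B\Pi_k^{(B)}$ is
binomial with success probability $\Pi_k$. Let
$\kl(\pi,q)=\pi\log(\pi/q)+(1-\pi)\log\{(1-\pi)/(1-q)\}$.

\begin{theorem}\label{th:B}
Let $b>0$, and replace $\Pi_k$ in (\ref{eq:valid}) by $\Pi_k^{(B)}$ with
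$B=\lceil b\log(1/\theta)\rceil$. The supremum of the valid exponents is then
\[
\nu_b=\inf_{0<q\le\pi}\{\nu(\alpha,q)+b\,\kl(\pi,q)\}.
\]
If instead $B$ is fixed, the supremum is one.
\end{theorem}

For $\alpha=1-1/K$ and $\pi>\alpha$, Theorem \ref{th:explicit} gives
$\nu_b=\min\{1/\alpha,\,1+b\,\kl(\pi,\alpha)\}$. The full exponent is reached
exactly when $b\ge1/\{(K-1)\kl(\pi,\alpha)\}$. Hence the number of independent
subsamples should grow like $\log(p/d_n)$.

\section{Numerical Values}

Table \ref{tab} evaluates Theorem \ref{th:explicit} at several tuning values; no
simulation is involved. The first two rows are the choices of Xu, Yu and Shao
(2018). The earlier exponent is the largest of $1$, $\pi/\alpha$ and, when
$1/\alpha$ is an integer, $\lceil\pi/\alpha\rceil$.

\begin{table}[ht]
\centering
\caption{Worst-case exponents for false selection when all subsamples are used}
\label{tab}
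\vspace{2mm}
\begin{tabular}{ccccc}
\hline
$\alpha$&$\pi$&earlier exponent&$\nu(\alpha,\pi)$&part of Theorem \ref{th:explicit}\\
\hline
0.8&0.3&1&1&(i)\\
0.5&0.4&1&1&(i)\\
0.8&0.85&1.0625&1.25&(iii)\\
0.5&0.6&2&2&(iii)\\
0.4&0.8&2&2.5&(iii)\\
0.1&0.3&3&4&(iv)\\
0.1&0.5&5&between 6.57 and 7&(ii) and (\ref{eq:easy})\\
0.1&0.7&7&10&(iii)\\
0.004&0.5&125&173&(iv)\\
\hline
\end{tabular}
\end{table}

\section{Appendix: Proofs}

We drop the subscript $k$ when only one covariate is involved. Throughout,
$e_0,e_1,\ldots$ and $e_*$ are independent standard exponential variables. We use
the following known facts.
\begin{itemize}
\item[(F1)] If $\mu(\alpha)\in(0,1)$ is the $\p_\alpha$-probability of an
increasing event depending on finitely many $\xi_i$, then
$\mu(\alpha)(1-\alpha)/[\{1-\mu(\alpha)\}\alpha]$ is nondecreasing in $\alpha$
(Moore and Shannon, 1956; Birnbaum, Esary and Saunders, 1961).
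\item[(F2)] A nonzero linear combination of the $e_i$ has a log-concave density
and a log-concave survival function. It exceeds its mean with probability at least
$1/e$ (Gr\"unbaum's inequality; see Section 5 of Lov\'asz and Vempala, 2007).
\end{itemize}

The first lemma extracts a weight vector from an arbitrary base procedure. Its
proof is a pointwise form of the entropy chain rule argument for the inequalities
of Shearer and of Finner (1992).

\begin{lemma}\label{le:weights}
Let $V_1,\ldots,V_N$ be independent. For each $M$-subset $S$ of $\{1,\ldots,N\}$,
let $f_S\in[0,1]$ be a function of $(V_i)_{i\in S}$ with mean at most $\theta$.
Let $U$ be the average of the $f_S$, and let $s,\ep>0$. Suppose that, for every
$w\in[0,\infty)^N$ with $|w|<s$, at most a fraction $q$ of the sets $S$ satisfy
$w(S)\ge1$. Then
\[
\p(U\ge q+\ep)\le e^{N/e}(\theta/\ep)^s .
\]
\end{lemma}

\pf{Lemma \ref{le:weights}}
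Let $\Omega=\{U\ge q+\ep\}$, and assume $\rho=\p(\Omega)>0$. Put
$L_i=\p(\Omega\mid V_1,\ldots,V_i)$, and let $D_i=L_i/L_{i-1}$ if $L_{i-1}>0$ and
$D_i=1$ otherwise. Then $E(D_i\mid V_1,\ldots,V_{i-1})=1$. Almost surely on
$\Omega$, all $D_i$ are positive and their product is $1/\rho$. On $\Omega$, put
$z_i=1/D_i$.

For any index set $S$ and any nonnegative function $g$ of $(V_i)_{i\in S}$,
\begin{equation}\label{eq:change}
E\Big(g\prod_{i\in S}z_i\;\Big|\;\Omega\Big)
=E\Big\{I(\Omega)\,g\prod_{i\notin S}D_i\Big\}
\le E\Big(g\prod_{i\notin S}D_i\Big)=Eg .
\end{equation}
To obtain the last equality, integrate out $V_N,V_{N-1},\ldots,V_1$ in this order.
When $V_i$ is reached, the integrand is
$E(g\mid V_j:j\in S,\,j\le i)\prod_{j\notin S,\,j\le i}D_j$. If $i\in S$, only the
first factor depends on $V_i$. If $i\notin S$, only $D_i$ does, and it integrates
to one.

On $\Omega$, let $w_i=\max(0,-\log z_i)$. Then
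$|w|=\log(1/\rho)+\sum_i\max(0,\log z_i)$. We have $\max(0,\log z)\le z/e$, and
$E(z_i\mid\Omega)\le1$ by (\ref{eq:change}). Hence
\[
E(|w|\mid\Omega)\le\log(1/\rho)+N/e .
\]
At most a fraction $q$ of the sets $S$ satisfy $w(S)>|w|/s$. Indeed, these
finitely many sets all satisfy $w(S)\ge y$ for some $y>|w|/s$, and the hypothesis
applies to $w/y$. Every other set has $\prod_{i\in S}z_i\ge e^{-|w|/s}$.
Therefore, on $\Omega$, the average of $f_S\prod_{i\in S}z_i$ is at least
$\ep e^{-|w|/s}$. By (\ref{eq:change}) and Jensen's inequality,
\[
\theta\ge\ep\exp[-\{\log(1/\rho)+N/e\}/s],
\]
which is the assertion.
\eop

\pf{Theorem \ref{th:upper}}
Let $\ep=(\pi-\pi')/3$ and $s=\nu(\alpha',\pi')$. For an integer $M$, put
$\ell=\lceil m/M\rceil$ and $N=\lfloor n/\ell\rfloor$. Then
\[
N\le\frac{Mn}m,\qquad
\frac MN\le\frac{M\ell}{n-\ell}\le\frac mn\cdot\frac{1+M/m}{1-1/M-1/m}.
\]
Choose $M$ and then $m_0$ so that two requirements hold. First,
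$M/N\le(1+\eta/2)m/n$ for $m\ge m_0$; in particular $M<N$. Second, every binomial
variable with mean at least $M(1+\eta)/(1+\eta/2)$ is smaller than $M$ with
probability at most $\ep$. The second holds for large $M$ by Chebyshev's
inequality. Both choices depend only on $\ep$ and $\eta$.

A Bernoulli$(\alpha')$ subset of $\{1,\ldots,N\}$ now has at least $M$ elements
with probability at least $1-\ep$. Given this event, a uniform $M$-subset of it is
a uniform $M$-subset of $\{1,\ldots,N\}$. If $|w|<s$, then
$\p_{\alpha'}(w\cdot\xi\ge1)<\pi'$. So at most a fraction $q=\pi'+\ep$ of the
$M$-subsets $S$ satisfy $w(S)\ge1$.

Permute the data at random and form $N$ disjoint blocks $V_1,\ldots,V_N$ of size
$\ell$. The blocks are independent. Let $f_S$ be $f$ evaluated at the first $m$
observations in the blocks indexed by $S$, and let $U$ be as in Lemma
\ref{le:weights}. Given the data, $U$ has mean $\Pi$. Since $U\le1$, the
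conditional probability of $U\ge\pi-\ep=q+\ep$ is at least $\ep$ whenever
$\Pi\ge\pi$. Thus
\[
\p(\Pi\ge\pi)\le\ep^{-1}e^{N/e}(\theta/\ep)^s .
\]
By (\ref{eq:easy}), $s\ge1$ and $N\le M(1+\eta)/\alpha'\le M(1+\eta)s/\pi'$. The
theorem follows with $C=\ep^{-2}\exp\{M(1+\eta)/(e\pi')\}$.
\eop

The next construction is of the kind used to show that fractional cover bounds for
subgraph counts are sharp (Friedgut and Kahn, 1998).

\begin{lemma}\label{le:marks}
Suppose that $\p_{\alpha'}(w\cdot\xi\ge1)>\pi$ and $m/n\to\alpha'$. There is $c>0$
such that, for all large $n$ and all $\theta\in(0,1)$, some law of $x_k$ and some
rule depending only on $x_k$ satisfy $\theta_k\le\theta$ and
$\p(\Pi_k>\pi)\ge c\,\theta^{|w|}$.
\end{lemma}

\pf{Lemma \ref{le:marks}}
Let $w$ have length $r$, and put $\rho=\theta/2^r$. Let $x_k=i$ with probability
$\rho^{w_i}/n$ for $i=1,\ldots,r$, and let $x_k=0$ otherwise. Select $k$ when the
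set $I$ of nonzero values in the subsample has $w(I)\ge1$. All values in a given
set $I$ appear with probability at most $\rho^{w(I)}$, so
$\theta_k\le2^r\rho=\theta$.

For $n\ge2r$, each nonzero value appears exactly once in the data with probability
at least $2^{-r}\rho^{|w|}(1-r/n)^n\ge c\,\theta^{|w|}$. On this event, $\Pi_k$ is
a number depending only on $w$, $m$ and $n$, and it converges to
$\p_{\alpha'}(w\cdot\xi\ge1)$.
\eop

\pf{Theorem \ref{th:main}}
We first note that
\begin{equation}\label{eq:suff}
u\text{ is valid if }\nu(\alpha_1,\pi_1)\ge u
\text{ for some }\alpha_1\in(\alpha,1)\text{ and }\pi_1\in(0,\pi).
\end{equation}
Indeed, choose $\eta$ and $\ep$ with $(1+\eta)(\alpha+\ep)\le\alpha_1$ and
$1/\ep\ge m_0$. Theorem \ref{th:upper} and the monotonicity of $\nu$ give
$\p(\Pi\ge\pi)\le(C\theta)^u$ when $C\theta\le1$, and otherwise this bound is
trivial.

Let $0<u<t<\nu(\alpha,\pi)$, so that $h_\alpha(t)<\pi$. Couple $\xi\le\xi'$, where
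$\xi'$ has parameter $\alpha_1>\alpha$. If $w\cdot\xi'\ge1$, then
$w\cdot\xi\ge u/t$ or $w\cdot(\xi'-\xi)\ge1-u/t$. Markov's inequality gives
\[
h_{\alpha_1}(u)\le h_\alpha(t)+\frac{(\alpha_1-\alpha)u}{1-u/t}.
\]
For $\alpha_1$ close to $\alpha$, the right side is below some $\pi_1<\pi$. Then
$\nu(\alpha_1,\pi_1)\ge u$, and $u$ is valid by (\ref{eq:suff}).

Now let $u>\nu(\alpha,\pi)$ and $\alpha'>\alpha$. Since $h_\alpha(u)\ge\pi$, fact
(F1) gives $h_{\alpha'}(u)>\pi$. Thus some $w$ with $|w|\le u$ satisfies the
hypothesis of Lemma \ref{le:marks}, which proves (ii). If $\nu(\alpha,\cdot)$ is
continuous at $\pi$, then $u>\nu(\alpha,\pi_2)$ for some $\pi_2>\pi$. In that case
$h_\alpha(u)>\pi$, and $\alpha'=\alpha$ is allowed.

Finally, apply (ii) with an exponent between $\nu(\alpha,\pi)$ and $u$ and with
$\alpha'<\alpha+\ep$. Letting $\theta\to0$ contradicts (\ref{eq:valid}) for any
given $C$ and $\ep$. So $u$ is not valid.
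\eop

Three lemmas prepare the proof of Theorem \ref{th:explicit}. The origin of the
first was discussed in Section 3.

\begin{lemma}\label{le:chain}
Let $a_i,b_i>0$ for $1\le i\le N$, and let $a_0>0$ satisfy $a_0\ge a_i$ for all
$i$. Let a random set contain each $i$ independently with probability
$a_i/(a_i+b_i)$. For $A\subseteq\{1,\ldots,N\}$, put
\[
G(A)=\p\Big(\sum_{i\in A}b_ie_i-\sum_{1\le i\le N,\,i\notin A}a_ie_i-a_0e_0\le0\Big).
\]
Then the random set belongs to a nonempty increasing family $\calu$ with
probability at most $\max_{A\in\calu}G(A)$.
\end{lemma}

\pf{Lemma \ref{le:chain}}
The function $G$ is decreasing and $G(\emptyset)=1$. Given an ordering of the
items with initial segments $A_0\subset\cdots\subset A_N$, its {\it chain law} is
the law of $A_L$, where $\p(L\ge j)=G(A_j)$. A chain law gives $\calu$ the
probability $G(A_j)$, where $A_j$ is the first segment in $\calu$. It therefore
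suffices to show that the product law is stochastically dominated by a mixture of
chain laws.

We add the items one at a time in decreasing order of $a_i$. The case $N=0$ is
trivial. Fix a chain law on $N$ old items, relabelled so that
$A_j=\{1,\ldots,j\}$. Let the new item have parameters $a$ and $b$, where
$a\le a_i$ for $0\le i\le N$, and put $q=a/(a+b)$. We must dominate the product of
this chain law and a Bernoulli$(q)$ law.

For $0\le j\le N$, let $S_j=\sum_{1\le i\le j}b_ie_i-\sum_{i>j}a_ie_i-a_0e_0$ and
\[
F_j=\p(S_j\le0),\qquad F_j^-=\p(S_j-ae_*\le0),\qquad F_j^+=\p(S_j+be_*\le0).
\]
Then $F_j^-$ and $F_j^+$ are the new values of $G$ at $A_j$ without and with the
new item. Put $F_{N+1}=F_{N+1}^+=0$. For a random variable $Z$, define
\[
r_a(Z)=E\{\exp(-Z/a)I(Z>0)\},\qquad l(Z)=E\{\exp(Z/b)I(Z\le0)\}.
\]
Then $F_j^-=F_j+r_a(S_j)$ and $F_j^+=F_j-l(S_j)$. For $Z$ independent of $e_*$ and
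any $a',b'>0$, we have
\begin{equation}\label{eq:id}
\p(Z-a'e_*\le0)-\p(Z+b'e_*\le0)=\frac{a'+b'}{a'}\,r_{a'}(Z+b'e_*).
\end{equation}
Indeed, given $Z=z$, both sides equal $\exp(-z/a')$ if $z>0$ and $\exp(z/b')$ if
$z\le0$.

Let $Q_0=0$ and $Q_{N+1}=1$. For $1\le j\le N$, let
\[
Q_j=\frac{r_a(S_j)}{r_a(S_j)+l(S_j)}=\frac{q\,r_a(S_j)}{r_a(S_j+be_*)},
\]
where the second equality is (\ref{eq:id}). We claim that $Q_j$ is nondecreasing.
For $1\le j<N$, write $S_j=Z-a_{j+1}e_{j+1}$ and $S_{j+1}=Z+b_{j+1}e_{j+1}$. The
variable $Z$ has a positive log-concave density. Hence the density ratio of
$S_{j+1}$ to $Z$ is nondecreasing, and that of $S_j$ to $Z$ is nonincreasing. The
density ratio of $S_{j+1}$ to $S_j$ is therefore nondecreasing. If $\kappa$ is its
value at zero, then $r_a(S_{j+1})\ge\kappa r_a(S_j)$ and
$l(S_{j+1})\le\kappa l(S_j)$, which proves the claim.

Insert the new item after the first $D$ old items, where $D$ is random and
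$\p(D<j)=Q_j$. Under the resulting mixture of chain laws, at least $j$ old items
are present with probability $Q_jF_j^++(1-Q_j)F_j^-=F_j$. So the law of the old
items is unchanged. The set consisting of $A_j$ and the new item has probability
$Q_{j+1}(F_j^+-F_{j+1}^+)$. Domination follows once we show that
\begin{equation}\label{eq:dom}
Q_{j+1}(F_j^+-F_{j+1}^+)\ge q(F_j-F_{j+1}),\qquad0\le j\le N.
\end{equation}

For $j=N$, this holds because $F_N^+=F_Na_0/(a_0+b)$ and $a_0\ge a$. For $j<N$,
put $\psi(y)=r_y(S_{j+1}+be_*)/r_y(S_{j+1})$. By (\ref{eq:id}),
\[
Q_{j+1}=q/\psi(a),\qquad F_j^+-F_{j+1}^+=\psi(a_{j+1})(F_j-F_{j+1}).
\]
Let $g$ be the density of $S_{j+1}$. Then $\psi(y)$ is the mean of the
nondecreasing function $z\mapsto Eg(z-be_*)/g(z)$ under the density proportional
to $\exp(-z/y)g(z)I(z>0)$. This density increases stochastically with $y$. Hence
$\psi(a_{j+1})\ge\psi(a)$, and (\ref{eq:dom}) holds.
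\eop

\begin{lemma}\label{le:poisson}
Let $\beta>1$, $\varphi(y)=(\beta^y-1)/(\beta-1)$ and $0\le w_i\le1$. If
$\lambda\sum_i\varphi(w_i)\le\mu$ and $0<\mu\le1/\beta$, then
$\p_\alpha(w\cdot\xi\ge1)\le1-e^{-\mu}$.
\end{lemma}

\pf{Lemma \ref{le:poisson}}
We may drop zero weights and assume $|w|\ge1$. Put $c_i=\varphi(w_i)\le1$. Replace
item $i$ by $r$ copies, each present with probability $q=1-(1-\alpha)^{1/r}$, and
let $\xi_i=1$ when some copy is present. Apply Lemma \ref{le:chain} with $a_0=q$
and with parameters $qc_i$ and $(1-q)c_i$ for each copy of $i$. Writing $v$ for a
copy and $c_v$ for its value of $c_i$, we have
\[
G(A)=\p\Big\{\sum_{v\in A}c_ve_v\le q\Big(e_0+\sum_{\text{all }v}c_ve_v\Big)\Big\}.
\]
The right side inside the braces does not depend on $A$. As $r\to\infty$, it
converges in probability to $\lambda\sum_ic_i\le\mu$. Consequently
\[
\p_\alpha(w\cdot\xi\ge1)\le\max_{I:\,w(I)\ge1}\p(S_I\le\mu),
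\qquad S_I=\sum_{i\in I}c_ie_i .
\]

Fix such an $I$. By (F2), $\Lambda(x)=-\log\p(S_I>x)$ is convex, and
$\Lambda(0)=0$. Suppose that $\Lambda(\mu)>\mu$. Then $\Lambda'(\mu)=1/\sigma$ for
some $\sigma\in(0,1)$, and $\Lambda(x)\ge\mu+(x-\mu)/\sigma$. Thus $S_I$ is
stochastically smaller than $\mu(1-\sigma)+\sigma e_*$. Comparing Laplace
transforms at $y=\beta-1$, we obtain
\[
\log\beta\le w(I)\log\beta=\sum_{i\in I}\log(1+yc_i)
\le y\mu(1-\sigma)+\log(1+y\sigma).
\]
Since $\mu\le1/(1+y)$, the last expression is strictly increasing in
$\sigma\in[0,1]$, and it equals $\log\beta$ at $\sigma=1$. This contradicts
$\sigma<1$. Hence $\Lambda(\mu)\le\mu$, as required.
\eop

The next lemma adapts the argument of Frankl (2013) to weighted sums.

\begin{lemma}\label{le:round}
Let $j\ge1$, $1\ge w_1\ge w_2\ge\cdots$ and $|w|<j+1$, with zeros appended if
necessary. Put $t_R=\sum_{i>j+1}w_i$ and $H=\lfloor1/\alpha\rfloor$. If
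$t_R\le H-j-1$, then $\p_\alpha(w\cdot\xi\ge1)\le1-(1-\alpha)^j$.
\end{lemma}

\pf{Lemma \ref{le:round}}
Let $R=\sum_{i>j+1}w_i\xi_i$, $P_0=\p(R\ge1)$, and $P_i=\p(R\ge1-w_i)$ for
$1\le i\le j+1$. First,
\begin{equation}\label{eq:shadow}
P_0\le E\{RI(R\ge1)\}=\alpha\sum_{i>j+1}w_i\,\p(R-w_i\xi_i\ge1-w_i)
\le\alpha t_RP_{j+1}.
\end{equation}

Next, place the items $i>j+1$ independently into $H$ bins, using each bin with
probability $\alpha$ and no bin with probability $1-H\alpha$. The weight of each
bin has the law of $R$. Let $n_i$ be the number of bins with weight at least
$1-w_i$, so that $n_1\ge\cdots\ge n_{j+1}$. Suppose that $n_i\ge j+2-i$ for every
$i$. We could then choose distinct bins with weights at least
$1-w_{j+1},\ldots,1-w_1$. These bounds sum to $j+1-|w|+t_R>t_R$, which is
impossible. Hence $n_{j+1-u}\le u$ for some $0\le u\le j$, and
\[
\sum_{i\le j}n_i+(H-j)n_{j+1}\le(j-u)H+u^2+(H-j)u=jH-u(j-u)\le jH .
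\]
Taking expectations gives $\sum_{i=1}^jP_i+(H-j)P_{j+1}\le j$. With
(\ref{eq:shadow}) and $t_R\le H-j-1$, this yields
$P_0+\alpha\sum_{i=1}^{j+1}P_i\le\alpha j$.

Finally, consider the outcomes in which at most one of $\xi_1,\ldots,\xi_{j+1}$
equals one. They give
\begin{align*}
\p_\alpha(w\cdot\xi<1)
&\ge(1-\alpha)^{j+1}(1-P_0)+\alpha(1-\alpha)^j\sum_{i=1}^{j+1}(1-P_i)\\
&\ge(1-\alpha)^j\Big(1+\alpha j-P_0-\alpha\sum_{i=1}^{j+1}P_i\Big)
\ge(1-\alpha)^j ,
\end{align*}
which proves the lemma.
\eop

\pf{Theorem \ref{th:explicit}}
Replacing $w_i$ by $\min(w_i,1)$ does not change the event $w\cdot\xi\ge1$, so we
assume $w_i\le1$.

For part (i), if $\pi\le\alpha$ then $J=1$, and $\nu=1$ by (\ref{eq:easy}). Let
$\pi>\alpha$, and take an integer $K$ with $1-1/K\ge\alpha$. Assign the items
independently and uniformly to $K$ folds. If $|w|<K/(K-1)$, the complement of the
heaviest fold has weight below one. By symmetry,
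$\p_{1-1/K}(w\cdot\xi\ge1)\le1-1/K$. Fact (F1) then gives
$\p_\alpha(w\cdot\xi\ge1)\le\alpha$. Thus
\begin{equation}\label{eq:K}
\nu\ge K/(K-1)\qquad\text{if }\pi>\alpha\text{ and }\alpha\le1-1/K .
\end{equation}

For part (ii), let $0<t<\nu_0$ and apply Lemma \ref{le:poisson} with
$\mu=\lambda t<1$ and $\beta=1/\mu$. Since $\varphi(y)\le y$ on $[0,1]$, we get
$h_\alpha(t)\le1-e^{-\lambda t}<\pi$. Hence $\nu\ge\nu_0$. If $\pi\le1-1/e$, then
$\nu\le J<\nu_0+1$. Otherwise $\nu\le1/\alpha<1/\lambda+1=\nu_0+1$, because
$\lambda<\alpha/(1-\alpha)$.

For part (iii), the second statement follows from (\ref{eq:K}) and
(\ref{eq:easy}). For the first, let $|w|<1/\alpha$, and label the positive weights
$w_0,\ldots,w_N$ with $w_0$ the largest. Put $a_i=\alpha w_i$ and
$b_i=(1-\alpha)w_i$. The event $w\cdot\xi\ge1$ implies
$\sum_iw_i(\xi_i-\alpha)>0$. Given $\xi_0=0$, it therefore implies that
$A=\{i\ge1:\xi_i=1\}$ lies in the increasing family defined by
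\[
\sum_{i\in A}b_i-\sum_{i\ge1,\,i\notin A}a_i-a_0>0 .
\]
For each such $A$, the variable that defines $G(A)$ has positive mean, so
$G(A)\le1-1/e$ by (F2). Lemma \ref{le:chain} gives
\[
\p_\alpha(w\cdot\xi\ge1)\le\alpha+(1-\alpha)(1-1/e)=1-(1-\alpha)/e<\pi .
\]
Hence $\nu\ge1/\alpha$.

For part (iv), the case $J=1$ is part (i). The other case of (A1) is (\ref{eq:K})
with $K=2$. Otherwise let $j=J-1\ge1$, so that $1-(1-\alpha)^j<\pi$. To prove
$\nu=J$, it suffices to show that
\begin{equation}\label{eq:goal}
\p_\alpha(w\cdot\xi\ge1)\le1-(1-\alpha)^j\qquad\text{whenever }|w|<j+1 .
\end{equation}
Use the notation of Lemma \ref{le:round}. Under (A2), $t_R<J\le H-J$, so that
lemma applies.

Under (A3), put $\Delta=1+\log(1-\pi)\in(0,1)$. Then
$\alpha j\le\lambda j<1-\Delta$, $\Delta/\alpha>6$ and $j+1\le1/\alpha$. By Lemma
\ref{le:round}, we may assume
\[
t_R>H-j-1\ge\Delta/\alpha-2\ge2\Delta/(3\alpha).
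\]
For $i>j+1$, we have $w_i\le(|w|-t_R)/(j+1)\le1-\alpha t_R$. Hence
\[
\sum_iw_i(1-w_i)\ge\alpha t_R^2\ge\frac{4\Delta^2}{9\alpha}\ge\frac8{3\Delta}.
\]
Take $\beta=1/(1-\Delta)$. The function $\varphi(y)/y$ is a power series with
positive coefficients, so it is convex on $[0,1]$. It equals one at $y=1$, and at
$y=0$ it equals $-(1-\Delta)\log(1-\Delta)/\Delta\le1-\Delta/2$. Therefore
$\varphi(y)\le y-\Delta y(1-y)/2$, and $\sum_i\varphi(w_i)\le|w|-4/3<j$. Lemma
\ref{le:poisson} with $\mu=\lambda j$ now gives (\ref{eq:goal}).

The exponent $J=1$ is valid by Markov's inequality, since $E\Pi\le\theta$. If
$J\ge2$, a small increase of $\alpha$ and a small decrease of $\pi$ preserve $J$
and whichever of (A1)--(A3) holds. So $J$ is valid by (\ref{eq:suff}).

Finally, let $\pi\le0.3$. If $J\le2$, then (A1) holds. If $J=3$, then
$\alpha<1-\sqrt{0.7}<1/6$. If $J\ge4$, then $\alpha<0.357/(J-1)<1/(2J)$. In the
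last two cases (A2) holds.
\eop

\pf{Proposition \ref{pr:fold}}
Split the data at random into $K$ equal folds, and let $f^{(i)}$ be $f$ evaluated
on the complement of fold $i$. Since $\prod_if^{(i)}\ge1-\sum_i(1-f^{(i)})$, the
conditional mean of this product given the data is at least $1-K(1-\Pi)$. Each
fold enters $K-1$ of the factors, so the generalized H\"older inequality of Finner
(1992) gives
\[
E\prod_if^{(i)}\le\prod_i\big[E\{(f^{(i)})^{K-1}\}\big]^{1/(K-1)}
\le\theta_k^{K/(K-1)}.
\]
Apply Markov's inequality to the conditional mean.
\eop

\pf{Theorem \ref{th:select}}
For part (i), the expected number of false selections is at most
$Cp\bar\theta_n^u\to0$ by Theorem \ref{th:main}. If
$\cala\not\subseteq\widehat\cala$, then, given the data, a run on a random
subsample misses part of $\cala$ with probability above $1-\pi$. By (C1) and
Markov's inequality, this event has probability tending to zero.

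For part (ii), let the base procedure always select $\cala$. Take the irrelevant
covariates independent of each other and of all other variables, with the law and
rule of Lemma \ref{le:marks} for $\theta=\bar\theta_n$. In the first case use the
weights from the proof of Theorem \ref{th:main}. In the second use a single unit
weight and put $u=1$. The irrelevant covariates enter $\widehat\cala$
independently, each with probability at least $c\bar\theta_n^u$. So
$\p(\widehat\cala=\cala)\le\exp(-cp\bar\theta_n^u/2)\to0$.
\eop

\pf{Proposition \ref{pr:mdr}}
Call an observation with $x_k=1$ a carrier. Selection requires a carrier, so
$\theta_k\le\theta$. Let $s$ be the slice in the statement. For large $n$, with
probability at least $c\,\theta^J$, there are exactly $J$ carriers, all of them
lie in slice $s$, and this slice contains at most $0.55n$ observations.

On this event, all but a fraction $o(1)$ of the subsamples have
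$\widehat p_s\le0.6$. If such a subsample contains $r\ge1$ carriers, each of them
has $\widehat z_k^2=(m-r)/r$. Hence $\widehat V_{sk}\ge1-J/m$, and
\[
\widehat g_k\ge2(\widehat V_{sk}-\widehat p_s)^2/\widehat p_s
\ge2(0.4-J/m)^2/0.6>1/2
\]
for large $m$. Thus $\Pi_k\ge1-(1-\alpha)^J-o(1)>\pi$ on this event.
\eop

\pf{Theorem \ref{th:B}}
Fix $\zeta\in(0,1)$. Choose $0<q_0<\cdots<q_r=\pi$ with $b\,\kl(\pi,q_0)\ge\nu_b$
and $\kl(\pi,q_i)-\kl(\pi,q_{i+1})\le\zeta$. Conditioning on the data and using
Chernoff's bound, we get
\[
\p(\Pi^{(B)}\ge\pi)\le e^{-B\kl(\pi,q_0)}
+\sum_{i<r}\p(\Pi\ge q_i)\,e^{-B\kl(\pi,q_{i+1})}+\p(\Pi\ge\pi).
\]
By Theorem \ref{th:main}, $\nu(\alpha,q_i)-\zeta$ is valid at $(\alpha,q_i)$. Each
of the finitely many terms is therefore at most $C\theta^{\nu_b-(1+b)\zeta}$.

Conversely, fix $q\le\pi$. Theorem \ref{th:main}(ii) gives examples, with $m/n$
arbitrarily close to $\alpha$, in which
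$\p(\Pi\ge q)\ge c\,\theta^{\nu(\alpha,q)+\zeta}$. When $\Pi\ge q$, the
conditional probability of $\Pi^{(B)}\ge\pi$ is at least
$\exp\{-B\kl(\pi,q)-o(B)\}$, by Stirling's formula. So no exponent above
$\nu(\alpha,q)+b\,\kl(\pi,q)+\zeta$ is valid. Letting $\zeta\to0$ in both bounds
proves the formula.

For fixed $B$, the exponent one is valid by Markov's inequality. Lemma
\ref{le:marks} with one unit weight gives $\p(\Pi>\alpha/2)\ge c\,\theta$, and
hence $\p(\Pi^{(B)}=1)\ge c(\alpha/2)^B\theta$. So no larger exponent is valid.
\eop

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alon, N., Frankl, P., Huang, H., R\"odl, V., Ruci\'nski, A. and Sudakov, B.
(2012). Large matchings in uniform hypergraphs and the conjectures of Erd\H{o}s
and Samuels. {\it J. Combin. Theory Ser. A} 119.

Beinrucker, A., Dogan, \"U. and Blanchard, G. (2016). Extensions of stability
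selection using subsamples of observations and covariates. {\it Stat. Comput.} 26.

Birnbaum, Z. W., Esary, J. D. and Saunders, S. C. (1961). Multi-component systems
and structures and their reliability. {\it Technometrics} 3.

Cs\'oka, E. (2015). Limit theory of discrete mathematics problems. Preprint.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional
feature space. {\it J. R. Stat. Soc. B} 70.

Feige, U. (2006). On sums of independent random variables with unbounded variance
and estimating the average degree in a graph. {\it SIAM J. Comput.} 35.

Finner, H. (1992). A generalization of H\"older's inequality and some probability
inequalities. {\it Ann. Probab.} 20.

Fokkink, R., Meester, L. and Pelekis, C. (2023). Optimizing stakes in simultaneous
bets. {\it ALEA} 20.

Frankl, P. (2013). Improved bounds for Erd\H{o}s' matching conjecture.
{\it J. Combin. Theory Ser. A} 120.

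Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in
another. {\it Israel J. Math.} 105.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis
on the mean of a nonnegative variable. {\it Math. Methods Statist.} 14.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for
read-$k$ families of functions. {\it Random Structures Algorithms} 47.

He, Q. and Lin, D.-Y. (2011). A variable selection method for genome-wide
association studies. {\it Bioinformatics} 27.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer. Statist. Assoc.} 58.

Leong, D., Dimakis, A. G. and Ho, T. (2012). Distributed storage allocations.
{\it IEEE Trans. Inform. Theory} 58.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction.
{\it J. Amer. Statist. Assoc.} 102.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and
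sampling algorithms. {\it Random Structures Algorithms} 30.

Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection.
{\it J. R. Stat. Soc. B} 72.

Moore, E. F. and Shannon, C. E. (1956). Reliable circuits using less reliable
relays. {\it J. Franklin Inst.} 262.

Qian, H., Ying, D., Lam, H. and Yin, W. (2024). Subsampled ensemble can improve
generalization tail exponentially. arXiv:2405.14741.

{\it Reproducibility in feature selection: fundamental limits and how bagging
helps} (2026). arXiv:2612.31638.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control:
another look at stability selection. {\it J. R. Stat. Soc. B} 75.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of
nonnegative random variables. Preprint, cited from memory.

Xu, M., Yu, Z. and Shao, J. (2018). Sufficient variable screening via directional
regression with censored response. arXiv:1802.09667.

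\endgroup
\end{document}
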